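# Estimation with Few Fully Observed Variables: An Exponential Threshold in the Linear Gaussian Case

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Gaussian model, a fully observed neighbor can be used to recover the mean of a variable that causes its own missingness. We determine how far this device can be taken. Consider an unrestricted Gaussian model with $k$ blocks of partially observed variables and $m$ fully observed variables that do not affect missingness. Missingness in a block depends arbitrarily on that block's values and on a shared latent cause that is independent of the data. For generic covariance matrices, the largest total size of the blocks that permits recovery of all means is exactly $m(2^k-1)$. For blocks of equal size, all means are recoverable up to this bound, and no mean of a partially observed variable is recoverable beyond it. Both results follow from a necessary and sufficient counting criterion. When $m=1$, the criterion covers every pattern of dependence in which each partially observed variable masks itself.

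## 1 Introduction

A variable is *self-masking* if its value affects whether it is recorded. Without further assumptions, self-masking rules out identification of the full data distribution (Mohan *et al.* [2013]; Nabi *et al.* [2020]). Gaussian models offer a remedy: regress a fully observed variable on the masked one in the complete cases, and solve for the unknown mean (Brown [1990]; Little [1994]). Mohan *et al.* [2018] (theorem 5) developed this into a graphical procedure that recovers one mean at a time.

The procedure cannot start when variables mask one another, as when the decision to skip an item depends on all the answers in a questionnaire. Little and Wang [1996] treat a single such block, and need at least as many fully observed variables as the block has members. Related methods with fully observed auxiliary variables appear in Tang *et al.* [2003], D'Haultfœuille [2010] and, for low-rank models, Sportisse *et al.* [2020]. Li *et al.* [2023] need no such variables and also allow blocks. They assume, however, that a variable's missingness is independent of the other variables given its own value and the other missingness indicators. This generally fails if the indicators share a latent cause, such as a respondent's impatience.

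In this paper we allow such a cause and ask how many variables $m$ fully observed variables can recover. In the model of section 2, with a generic covariance matrix, $k$ blocks of size $b$ have recoverable means if and only if

$$kb\le m(2^k-1).$$

For instance, take one fully observed variable and nine questionnaires of 100 items each. No estimator recovers the mean of any item. Add a tenth questionnaire, masked in the same way, and all 1000 means become recoverable. Add an eleventh and so does the entire covariance matrix.

Section 3 collects the regressions that missingness leaves intact. Section 4 proves the lower bound: nearby models that share these regressions can produce identical incomplete data. Section 5 determines which regressions are linearly independent, and section 6 derives the threshold.

## 2 Preliminaries

### 2.1 Missingness Graphs with Confounded Mechanisms

We work within the quasi-linear missingness model of Mohan *et al.* [2018]. The variables are indexed by $V=O\cup M$. The $m\ge1$ variables in $O$ are fully observed and the $d$ variables in $M$ are partially observed. Their distribution is $X\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite. The parameter $\theta=(\mu,\Sigma)$ is otherwise unrestricted, as in a structural equation model on a complete DAG with free intercepts. We write $\mathbb R^S$ for the vectors in $\mathbb R^V$ supported on $S$.

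For each $i\in M$ the missingness graph specifies a set $pa(i)$ with $i\in pa(i)\subseteq M$. The value $X_i$ is recorded when $R_i=0$, where

$$R_i=f_i(X_{pa(i)},U,\epsilon_i)\in\{0,1\}. \tag{1}$$

Here $X$, the latent cause $U$ and the errors $\epsilon_i$ are mutually independent, and the $f_i$ are unknown measurable functions. Any random vector is distributed as a function of a Gaussian variable, so it is immaterial whether $U$ and the $\epsilon_i$ are required to be Gaussian. A *mechanism* is any instance of (1) in which complete records have positive probability.

**Definition 1.** *Let $pa(S)=\bigcup_{i\in S}pa(i)$. A set $T\subseteq M$ is* closed *if $pa(T)=T$. The graph is* transitive *if $pa(S)$ is closed for every $S$. It is a* block model *if $M$ is partitioned into nonempty blocks $B_1,\dots,B_k$ and $pa(i)$ is the block containing $i$.*

The empty set is closed, as are unions and intersections of closed sets. A block model is transitive, and its closed sets are the $2^k$ unions of blocks.

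### 2.2 Recoverability

The *manifest distribution* is the joint distribution of $R$ and the recorded values. A statement holds for *generic* $\Sigma$ if it holds outside the zero set of some nonzero polynomial.

**Definition 2.** *A quantity $Q(\theta)$ is* generically recoverable *if some estimator is consistent for it under every $\mu$, generic $\Sigma$ and every mechanism. It is* unrecoverable at $\theta$ *if every neighborhood of $\theta$ contains a $\theta'$ with $Q(\theta')\ne Q(\theta)$ such that $\theta$ and $\theta'$, with suitable mechanisms, yield the same strictly positive manifest distribution.*

Generic conditions define dense open sets. Hence a quantity that is unrecoverable for generic $\Sigma$ is not generically recoverable.

## 3 Regressions on Closed Sets

For $T\subseteq M$ let $C_T$ be the $|V|\times m$ matrix defined by

$$C_T^\top X=X_O-\Sigma_{OT}\Sigma_{TT}^{-1}X_T .$$

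Let $\alpha_T$ and $\Omega_T$ be the mean and covariance of this vector. They are the intercept and residual covariance of the regression of $X_O$ on $X_T$. The column space of $C_T$ is

$$W_T=\{w\in\mathbb R^{O\cup T}:(\Sigma w)_T=0\}.$$

Let $W$ be the sum of the $W_T$ over all closed $T$. Note that $W\supseteq W_\emptyset=\mathbb R^O$.

**Lemma 1.** *If $T$ is closed, least squares on the records with $R_T=0$ estimates $C_T$, $\alpha_T$ and $\Omega_T$ at rate $n^{-1/2}$.*

*Proof.* $R_T$ is a function of $(X_T,U,\epsilon)$, so $X_O\perp\!\!\!\perp R_T\mid X_T$ and selection does not alter the regression. The selected records have a density bounded by a multiple of a Gaussian density. They therefore have finite moments and a nonsingular covariance matrix. □

For every closed $T$ we obtain equations that are linear in $(\mu,\Sigma)$, where subscripts select rows:

$$C_T^\top\mu=\alpha_T,\qquad(\Sigma C_T)_T=0,\qquad(\Sigma C_T)_O=\Omega_T. \tag{2}$$

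We say that $\theta'$ *agrees* with $\theta$ if both give the same conditional distribution of $X_O$ given $X_T$ for all closed $T$. Equivalently, $\theta'$ solves (2) with the coefficients computed from $\theta$.

### 3.1 Simultaneous Recovery: An Example

**Example 1.** *Take $m=1$ and three blocks of size two. Every nonempty closed set contains at least two variables with unknown means, so theorem 5 of Mohan et al. [2018] does not apply. Nevertheless, (2) contains seven equations in these six means. We will see that they generically have a unique solution. If one block is removed, three equations in four unknowns remain, and none of the four is generically recoverable.*

## 4 Limits of Recoverability

**Theorem 1** (Agreeing models are indistinguishable)**.** *Suppose that the graph is transitive, or that $m=1$ and $\Sigma$ is generic. If $\theta'$ agrees with $\theta$ and is sufficiently close to it, then $\theta$ and $\theta'$ admit mechanisms that yield the same strictly positive manifest distribution.*

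We construct both mechanisms as finite mixtures. A *component* is a triple $\kappa=(\omega,\nu,\Gamma)$. It consists of a weight $\omega>0$ and the parameters of a nondegenerate Gaussian vector $Z=(Z_i)_{i\in M}\sim N(\nu,\Gamma)$, where $Z_i$ has dimension $|pa(i)|$. Let $\kappa_0=(1,0,I)$.

Write $\varphi$ for the standard normal density in any positive dimension, so that $0<\varphi<1$, and write $p_\theta$ for the density of $X$. For $S\subseteq M$ define

$$g_S^\kappa(x)=\omega\,E\Big(\prod_{i\in S}\varphi(x_{pa(i)}-Z_i)\Big),\qquad q_S(\theta,\kappa)=\int p_\theta(x)\,g_S^\kappa(x)\,dx_{M\setminus S}.$$

The next lemma matches the two models on one set $S$ at a time.

**Lemma 2.** *Under the hypothesis of theorem 1, each $S\subseteq M$ has a continuous component-valued map $\tau_S(\theta_1,\theta_2,\kappa)$, defined near $(\theta,\theta,\kappa_0)$ and equal to $\kappa_0$ there, such that*

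$$q_S\big(\theta_2,\tau_S(\theta_1,\theta_2,\kappa)\big)=q_S(\theta_1,\kappa)$$

*whenever $\theta_1$ and $\theta_2$ agree.*

Proof: See appendix 8.1.

*Proof of theorem 1.* A *chain* is a sequence $\gamma=(S_1\supsetneq\dots\supsetneq S_r)$ of subsets of $M$, with $r\ge0$. We allow $S_1=M$ and $S_r=\emptyset$. Let $\ell(\gamma)=S_r$, with $\ell(\gamma)=M$ when $r=0$. Let $\theta_\gamma=\theta$ for even $r$ and $\theta_\gamma=\theta'$ for odd $r$.

Assign $\kappa_0$ to the chain of length zero. If the chain $\gamma S$ is obtained by appending $S$ to $\gamma$, set

$$\kappa_{\gamma S}=\tau_S(\theta_\gamma,\theta_{\gamma S},\kappa_\gamma).$$

There are finitely many chains, so by continuity all these components are defined once $\theta'$ is close enough to $\theta$.

The mechanism for $\theta$ uses $U=(\gamma,Z)$. Draw an even chain $\gamma$ with probability proportional to the weight of $\kappa_\gamma$, and then draw $Z$ from that component. Given $X$ and $U$, record the variables independently, $X_i$ with probability

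$$\mathbf 1\{i\in\ell(\gamma)\}\,\varphi(X_{pa(i)}-Z_i).$$

This has the form (1). The mechanism for $\theta'$ is built in the same way from the odd chains. Each mixture contains a chain with $\ell(\gamma)=M$, so every missingness pattern has positive probability given any value of $X$.

Fix $S$. In either model, the density of $X_{O\cup S}$ on the event $R_S=0$ equals

$$\sum_{\gamma:\ \ell(\gamma)\supseteq S}q_S(\theta_\gamma,\kappa_\gamma) \tag{3}$$

divided by the model's total weight, where the sum runs over chains of that model's parity.

Pair the chains with $\ell(\gamma)\supseteq S$ as follows. If $\gamma$ has a last entry and it equals $S$, delete it. Otherwise append $S$. This is an involution that reverses parity, and by lemma 2 paired chains contribute equal terms. Hence (3) is the same for both models. Integrating it for $S=\emptyset$ shows that the total weights are also equal.

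The density of $X_{O\cup S}$ on $R_S=0$ is thus the same in both models for every $S$. By inclusion–exclusion over supersets of $S$, so is its density on the event that the recorded subset of $M$ is exactly $S$. □

**Corollary 1.** *Under the hypothesis of theorem 1, suppose the $j$-th unit vector is not in $W$. Then $E(X_j)$ and $var(X_j)$ are unrecoverable at $\theta$. The mean remains unrecoverable even if $\Sigma$ is known.*

*Proof.* Choose $\delta$ orthogonal to $W$ with $\delta_j\ne0$. Then $C_T^\top\delta=0$ for every closed $T$. Both $(\mu+t\delta,\Sigma)$ and $(\mu,\Sigma+t\delta\delta^\top)$ therefore solve (2). Apply theorem 1 with small $t>0$. □

## 5 Recovering the Mean

### 5.1 Independent Regressions

**Definition 3.** *Let $(T_e)_{e\in L}$ be a finite list of subsets of $M$, with repetitions allowed. For a nonempty sublist $A$, let $\bigcup A$ and $\bigcap A$ be the union and intersection of its sets. Let $D(A)=\bigcup A\setminus\bigcap A$ be the variables on which they differ. The list is* sparse *if*

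$$|A|\le|D(A)|+m \tag{4}$$

*for every nonempty sublist $A$. A sublist that attains equality is* tight.

For $m=1$, sparsity says that any $r$ of the sets differ on at least $r-1$ variables.

Inequality (4) is the MDS condition of Dau *et al.* [2013, 2014], applied to the zeros that $w\in W_T$ imposes on $(w_M,(\Sigma w)_M)$. A related count describes generic discriminantal arrangements (Athanasiadis [1999]). Those results impose no symmetry on the underlying matrix. We need to show that the symmetry of $\Sigma$ creates no further dependencies. We begin with a standard uncrossing argument.

**Lemma 3.** *Let $L$ be sparse.*

*(a) Its maximal tight sublists are disjoint.*

*(b) If appending a set $T$ destroys sparsity, then $\bigcap A\subseteq T\subseteq\bigcup A$ for some tight $A\subseteq L$.*

*(c) If $d\ge1$ and $|L|\le d+m-1$, then $(T_e\setminus\{j\})_{e\in L}$ is sparse for some $j\in M$.*

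*Proof.* (a) Let tight sublists $A$ and $A'$ share an entry. Then $D(A\cup A')=D(A)\cup D(A')$ and $D(A\cap A')\subseteq D(A)\cap D(A')$. Applying (4) to $A\cap A'$ gives

$$|A\cup A'|=|A|+|A'|-|A\cap A'|\ge|D(A\cup A')|+m,$$

so $A\cup A'$ is tight.

(b) A violating sublist $A^+$ consists of the new entry and a nonempty $A\subseteq L$. We have

$$|A|+1>|D(A^+)|+m\ge|D(A)|+m\ge|A|.$$

Thus $A$ is tight and $D(A^+)=D(A)$, which gives the inclusions.

(c) If tight sublists exist, (a) shows that the sizes $|D(A)|$ of the maximal ones sum to at most $|L|-m\le d-1$. So in every case some $j$ lies in $D(A)$ for no tight $A$. Deleting $j$ lowers $|D(A)|$ by at most one, and only for sublists that were not tight. □

**Theorem 2** (Independence of regressions)**.** *Fix vectors $a_e\in\mathbb R^m$, $e\in L$, such that any $m$ or fewer of them are linearly independent. Put $w_e=C_{T_e}a_e$. If the list is sparse, the $w_e$ are linearly independent for generic $\Sigma$. Otherwise they are dependent for every $\Sigma$.*

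*Proof.* Let $A$ be a nonempty sublist, $I=\bigcap A$ and $J=\bigcup A$. The vectors $w_e$, $e\in A$, lie in $\{w\in\mathbb R^{O\cup J}:(\Sigma w)_I=0\}$. This space has dimension $|D(A)|+m$, so (4) is necessary.

For sufficiency, the entries of $w_e$ are rational functions of $\Sigma$. It is therefore enough to find one positive definite $\Sigma$ for which the vectors are independent. We use induction on $d$. If $d=0$, then $|L|\le m$ and $w_e=a_e$.

*Deleting a variable:* Let $d\ge1$ and $e_0\in L$. Since $|L|\le d+m$, lemma 3(c) gives a variable $j$ whose deletion leaves $L\setminus\{e_0\}$ sparse. By induction, choose a covariance matrix on $V\setminus\{j\}$ for which the theorem's conclusion holds for all sublists of $(T_e\setminus\{j\})_{e\in L}$. Let $v_e=C_{T_e\setminus\{j\}}a_e$ be the corresponding vectors. Those with $e\ne e_0$ are independent, so the linear relations among all the $v_e$ form a space of dimension at most one.

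*Restoring it:* Extend the matrix by $var(X_j)=1$ and $cov(X_{V\setminus\{j\}},X_j)=\varepsilon h$, where the vector $h$ is chosen below. The extension is positive definite for small $\varepsilon$. List coordinate $j$ last.

If $j\notin T_e$, then $w_e=(v_e,0)$. If $j\in T_e$, let $u=(O(\varepsilon),1)$ be the coefficient vector of the residual of $X_j$ on $X_{T_e\setminus\{j\}}$. Then

$$w_e=(v_e,0)-\frac{\varepsilon\,h^\top v_e}{u^\top\Sigma u}\,u=\big(v_e+O(\varepsilon^2),\ -\varepsilon\,h^\top v_e+O(\varepsilon^3)\big).$$

Divide the last coordinate by $-\varepsilon$ and let $\varepsilon\to0$. Since independence is an open condition, it suffices to prove independence of the limits

$$\big(v_e,\ \mathbf 1\{j\in T_e\}\,h^\top v_e\big),\qquad e\in L. \tag{5}$$

*Choosing $h$:* If the $v_e$ are independent, any $h$ works. Otherwise they have a unique relation $\sum_e\lambda_ev_e=0$, up to scale. Its support $A$ is a minimal dependent sublist. By induction, $A$ violates (4) after $j$ is deleted. It satisfies (4) before the deletion, so $j\in D(A)$.

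Hence $A_1=\{e\in A:j\in T_e\}$ is a nonempty proper part of $A$, and $h=\sum_{e\in A_1}\lambda_ev_e$ is nonzero. Any relation among the vectors (5) must be a multiple of $\lambda$. But $\lambda$ applied to their last coordinates gives $h^\top h\ne0$. □

### 5.2 A Complete Criterion

**Theorem 3** (Recovering $E(X_j)$)**.** *In the model of section 2.1, suppose that $m=1$ or that the graph is transitive. For $j\in M$, $E(X_j)$ is generically recoverable if and only if some closed set $J\ni j$ has a sparse list of $|J|+m$ closed subsets.*

*If such a list exists, $E(X_j)$ can be estimated at rate $n^{-1/2}$ for generic $\Sigma$. If none exists, $E(X_j)$ and $var(X_j)$ are unrecoverable at every $\theta$ with generic $\Sigma$.*

*Proof.* Given such a list, choose $a_e$ as in theorem 2. The equations $w_e^\top\mu=a_e^\top\alpha_{T_e}$ form a square system in $\mu_{O\cup J}$ that is nonsingular for generic $\Sigma$. Solve it using the estimates of lemma 1.

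Conversely, form a list with $m$ copies of each closed set and one extra entry with set $\{j\}$. Choose the $a_e$ as in theorem 2, and take $\Sigma$ generic for all sublists and for theorem 1. Let $L$ be a maximal sparse sublist that omits the extra entry. Its vectors form a basis of $W$.

Suppose the $j$-th unit vector lies in $W$. Then $\mathbb R^{O\cup\{j\}}\subseteq W$, so the vector of the extra entry depends on those of $L$. By theorem 2 and lemma 3(b), some tight $A\subseteq L$ satisfies $\bigcap A\subseteq\{j\}\subseteq\bigcup A$.

- If $\bigcap A=\emptyset$, then $A$ is the required list, with $J=\bigcup A$.
- If $\bigcap A=\{j\}$, then $J=\{j\}$ is closed. The required list consists of $J$ and $m$ copies of $\emptyset$.

So when no list exists, the unit vector is outside $W$ and corollary 1 applies. □

Recovering one mean at a time corresponds to an increasing sequence of closed sets, each with one more variable than the last. Theorem 3 also draws on closed sets that are not nested.

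**Example 2.** *Let $m=1$, $pa(1)=\{1\}$ and $pa(2)=pa(3)=\{2,3\}$. The list $\emptyset,\{1\},\{2,3\},\{1,2,3\}$ is sparse, so all three means are generically recoverable. Now add the edge $X_1\to R_2$. The set $\{2,3\}$ is no longer closed, and only $E(X_1)$ remains generically recoverable.*

## 6 Recoverability in Block Models

Order the block sizes so that $b_1\le\dots\le b_k$.

### 6.1 Recovering the Means

**Theorem 4** (Recoverable blocks)**.** *Let $r^*$ be the largest $r\in\{0,\dots,k\}$ that minimizes*

$$\frac{m+b_1+\dots+b_r}{2^r}.$$

*The means in $B_1,\dots,B_{r^*}$ are generically recoverable. For generic $\Sigma$, every mean and every variance in the remaining blocks is unrecoverable.*

*Proof.* For $K\subseteq\{1,\dots,k\}$ put $\rho(K)=2^{-|K|}(m+\sum_{i\in K}b_i)$. We first show that a longest sparse list $L$ of closed sets has length $2^k\min_K\rho(K)$.

*Upper bound:* Fix $K$ and group the entries of $L$ by which blocks outside $K$ they contain. There are $2^{k-|K|}$ groups, and by (4) each has at most $2^{|K|}\rho(K)$ entries.

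*Lower bound:* By lemma 3(b), every closed set lies between $\bigcap A$ and $\bigcup A$ for some maximal tight $A$. Let $K_A$ index the blocks in $D(A)$. Exactly $2^{|K_A|}$ closed sets lie in that range, so $\sum_A2^{|K_A|}\ge2^k$. By lemma 3(a),

$$|L|\ge\sum_A|A|=\sum_A2^{|K_A|}\rho(K_A)\ge2^k\min_K\rho(K).$$

Call $K$ *full* if $J=\bigcup_{i\in K}B_i$ has a sparse list of $|J|+m$ closed subsets. Applying the formula to the blocks in $K$ shows that $K$ is full exactly when $\rho(K)\le\rho(K')$ for all $K'\subseteq K$.

By theorem 2, $K$ is full exactly when the spaces $W_T$ with closed $T\subseteq J$ generically span $\mathbb R^{O\cup J}$. Unions of full sets are therefore full, and there is a largest full set $K^*$. Every minimizer of $\rho$ is full and hence contained in $K^*$. As $K^*$ is full, it is itself a minimizer.

Finally, suppose $i\in K^*$, $i'\notin K^*$ and $b_{i'}\le b_i$. Exchanging $i$ for $i'$ would give a minimizer not contained in $K^*$, which is impossible. Thus $K^*=\{1,\dots,r^*\}$, and theorem 3 completes the proof. □

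### 6.2 Recovering the Covariance Matrix

**Theorem 5** (Recovering $\mu$ and $\Sigma$)**.** *In a block model, $\mu$ and $\Sigma$ are generically recoverable under either of the following conditions.*

*(a) $b_i\le m+b_1+\dots+b_{i-1}$ for every $i$.*

*(b) $k\ge2$, and deleting any one block leaves a model whose means are all generically recoverable.*

*Proof.* We show that, for generic $\Sigma$, any $\theta'$ agreeing with $\theta$ equals $\theta$. The linear system (2) then has full column rank, since a kernel vector would give a nearby positive definite solution. Its least squares solution with the estimates of lemma 1 is consistent.

(a) We iterate the single-block argument of Little and Wang [1996]. The case $k=0$ is immediate. Let $B=B_k$ and $V'=V\setminus B$, and write $X_{V'}\mid X_B=x\sim N(c+Gx,\Psi)$.

The marginals of $\theta$ and $\theta'$ on $V'$ agree in the model with $k-1$ blocks. The closed sets containing $B$ show that their conditional distributions given $X_B=x$ agree as well, for every $x$. Both $\Sigma_{V'V'}$ and $\Psi$ range over all positive definite matrices, so they are generic when $\Sigma$ is. By induction, $\theta$ and $\theta'$ share $\mu_{V'}$, $\Sigma_{V'V'}$, $c$, $G$ and $\Psi$.

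Since $b_k\le|V'|$, $G$ generically has full column rank. The identities $\mu_{V'}=c+G\mu_B$ and $\Sigma_{V'V'}=\Psi+G\Sigma_{BB}G^\top$ now determine $\mu_B$ and $\Sigma_{BB}$, and hence $\theta$.

(b) Every set of $k-1$ blocks is full, so $W=\mathbb R^V$ and $\mu'=\mu$. Equip $\mathbb R^V$ with the inner product $\langle u,w\rangle=u^\top\Sigma w$. The operator $H=\Sigma^{-1}(\Sigma'-\Sigma)$ is self-adjoint, and (2) gives

$$\langle Hu,w\rangle=0\quad\text{for closed }T,\ u\in\mathbb R^{O\cup T},\ w\in W_T. \tag{6}$$

In particular, $H$ vanishes on $\mathbb R^O$.

Fix $i$ and take a sparse list of $|V|-b_i$ closed sets that avoid $B_i$. Adding $B_i$ to every entry preserves sparsity. By theorem 2, the spaces $W_T$ with closed $T\supseteq B_i$ therefore span the orthogonal complement of $\mathbb R^{B_i}$. By (6), $H$ maps $\mathbb R^{B_i}$ into itself.

It follows that $H$ commutes with the orthogonal projection $P_T$ onto $\mathbb R^T$ for every closed $T$. As $W_T=(I-P_T)\mathbb R^O$, the operator $H$ vanishes on each $W_T$. Hence $H=0$. □

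### 6.3 The Threshold

**Corollary 2** (Largest recoverable model)**.** *In a block model with $d>m(2^k-1)$, the mean vector is unrecoverable at every $\theta$, even if $\Sigma$ is known. For $b_i=m2^{i-1}$ we have $d=m(2^k-1)$, and both $\mu$ and $\Sigma$ are generically recoverable.*

*Proof.* In the first case $\dim W\le m2^k<m+d$ for every $\Sigma$, so corollary 1 applies to some $j$. The second case is theorem 5(a). □

**Corollary 3** (Blocks of equal size)**.** *Consider $k\ge1$ blocks of size $b$, and let $k_0$ be the least positive integer with $k_0b\le m(2^{k_0}-1)$.*

*(i) If $k<k_0$, then for generic $\Sigma$ the mean and variance of every partially observed variable are unrecoverable.*

*(ii) If $k\ge k_0$, all means are generically recoverable.*

*(iii) If $k\ge k_0+1$, the covariance matrix is generically recoverable as well.*

*Proof.* The sequence $(m+rb)/2^r$ is strictly log-concave, so its minimum over $0\le r\le k$ occurs only at endpoints. Thus $r^*=k$ if $kb\le m(2^k-1)$, and $r^*=0$ otherwise. Since $(2^k-1)/k$ is increasing, the inequality holds exactly for $k\ge k_0$. Apply theorems 4 and 5(b). □

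The figures in the introduction follow from $900>2^9-1$ and $1000\le2^{10}-1$. The extra block in (iii) cannot be dropped in general.

**Example 3.** *Let $m=2$, $b=3$ and $k=k_0=2$. Since $\dim W_M=2$, there are nonzero $\delta_i\in\mathbb R^{B_i}$ with $C_M^\top\delta_i=0$, for $i=1,2$. Put $\Delta=\delta_1\delta_2^\top+\delta_2\delta_1^\top\ne0$. Then $\Delta C_M=0$, and the principal submatrices of $\Delta$ on $O\cup B_1$ and $O\cup B_2$ vanish. Hence $(\mu,\Sigma+t\Delta)$ solves (2). By theorem 1, $\Sigma$ is unrecoverable at every $\theta$, although all means are generically recoverable.*

## 7 Conclusions

In unrestricted Gaussian block models with confounded mechanisms, solving the complete-case regressions simultaneously generically recovers the means of up to $m(2^k-1)$ variables. No estimator does better. The underlying counting criterion is complete for all the self-masking graphs of section 2.1 that are transitive or have one fully observed variable.

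The lower bound uses the latent common cause, and it uses recording probabilities that decay in the tails. Stronger assumptions on either can permit more (Li *et al.* [2023]; Morikawa *et al.* [2026]). The $n^{-1/2}$ rates are for a fixed model, and we have not bounded how their constants grow with $d$. For equal blocks, we leave open a general criterion for the covariance matrix at the single value $k=k_0$.

## 8 Appendix

### 8.1 Proof of lemma 2

Let $F=pa(S)\supseteq S$, and write $\mathcal P(F)$ for the polynomials of degree at most two in $x_F$. By Gaussian convolution, $g_S^\kappa$ is $\omega$ times the $N(\nu_S,\Gamma_{SS}+I)$ density, evaluated at $(x_{pa(i)})_{i\in S}$. For $S=\emptyset$ it is the constant $\omega$.

Taking the logarithm of this weighted density maps $(\omega,\nu_S,\Gamma_{SS})$ diffeomorphically onto an open set of polynomials of degree at most two. The linear map $x_F\mapsto(x_{pa(i)})_{i\in S}$ is injective, so substituting it maps such polynomials linearly onto $\mathcal P(F)$. Hence

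$$\kappa\mapsto\log g_S^\kappa\in\mathcal P(F)\quad\text{has a surjective derivative.} \tag{7}$$

*Case 1: $F$ is closed.* By (7) and the implicit function theorem, there is a continuous local solution $\kappa'=\tau_S(\theta_1,\theta_2,\kappa)$, equal to $\kappa_0$ at $(\theta,\theta,\kappa_0)$, of

$$\log g_S^{\kappa'}=\log g_S^{\kappa}+\log p_{\theta_1}(x_F)-\log p_{\theta_2}(x_F).$$

If $\theta_1$ and $\theta_2$ agree, they give the same conditional density of $X_O$ given $X_F$. Therefore

$$p_{\theta_2}(x_{O\cup F})\,g_S^{\kappa'}(x)=p_{\theta_1}(x_{O\cup F})\,g_S^{\kappa}(x).$$

Integrating over $x_{F\setminus S}$ proves the claim.

*Case 2: $F$ is not closed.* The graph is then not transitive, so $O$ consists of a single variable $X_0$ and $\Sigma$ is generic. Also $F\ne S$, and we fix $l\in F\setminus S$.

The function $\log q_S(\theta,\kappa)$ belongs to $\mathcal P(O\cup S)$ and depends smoothly on $(\theta,\kappa)$. By the implicit function theorem, it suffices to show that its derivative in $\kappa$ is surjective at $(\theta,\kappa_0)$.

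Let $\tilde E$ denote expectation under the Gaussian density proportional to $p_\theta\,g_S^{\kappa_0}$. Perturbing $\log g_S^{\kappa_0}$ in a direction $\psi\in\mathcal P(F)$ changes $\log q_S$, to first order, by $\tilde E(\psi\mid X_{O\cup S})$. By (7), every direction $\psi$ is available.

The precision matrix of this Gaussian is $\Sigma^{-1}$ plus a fixed positive semidefinite matrix, so it ranges over an open set as $\Sigma$ varies. The coefficient of $X_0$ in $Y=\tilde E(X_l\mid X_{O\cup S})$ is consequently a nonzero rational function of $\Sigma$. For generic $\Sigma$, then, $(Y,X_S)$ is an invertible affine function of $X_{O\cup S}$.

For $s,s'\in S$, conditional expectation maps

$$1,\quad X_s,\quad X_sX_{s'},\quad X_l,\quad X_lX_s,\quad X_l^2$$

to

$$1,\quad X_s,\quad X_sX_{s'},\quad Y,\quad YX_s,\quad Y^2+\text{constant},$$

since Gaussian conditional variances are constant. These functions span $\mathcal P(O\cup S)$, so the derivative is surjective. □
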